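# OBLIQUE PROJECTION METHODS WITH ILL-CONDITIONED BASES AND THE CONVERGENCE OF THE HESSENBERG METHOD WITH PARTIAL PIVOTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov methods that use a nonorthogonal basis are usually compared with GMRES through the condition number of that basis. For the inner-product-free Hessenberg process with partial pivoting, on which CMRH is built, this number can grow exponentially. We show that the smallest singular values of any Krylov basis can be left out of the comparison, at a controlled price, for all shifts $A-zI$ with $|z|\le\|A\|$ outside a set of prescribed small capacity. For every system of order $n$ and all such shifts, the $m$th CMRH residual is then at most $\sqrt n\exp(O(\sqrt{m\log m}))$ times the GMRES residual of $O(\sqrt{m\log m})$ steps earlier. A modified iterate satisfies the same bound for every nonsingular unshifted system, with a constant depending on its condition number. The order $\sqrt{m\log m}$ is sharp. Exceptional shifts do occur: CMRH can stagnate for $n/16$ steps on a symmetric positive definite matrix with condition number at most 1521. Arithmetic is exact, and the Hessenberg process is not truncated.

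**1. Introduction.** Saad [11] placed the methods of Lanczos, of incomplete orthogonalization and of Hessenberg in a single class of oblique projection methods. The last of these builds its basis by annihilating components of vectors, and so needs no inner products. He asked which components should be annihilated, and for a truncated version he favored those of largest modulus. His residual bound contains two constants: the norm of the oblique projector $Q_m$, and a quantity involving the inverse of the projected matrix. He regarded the first as decisive, but had no a priori bound for either.

The untruncated process with the largest-modulus rule is the Hessenberg process with partial pivoting [18]. Combined with quasi-minimization of the residual [5], it gives Sadok's CMRH method [14], which has recently been taken up for large inverse problems [1]. The standard estimate says that the residual exceeds that of GMRES [12] by at most the condition number of the basis [8], [14], [15]. As in Gaussian elimination, this number can grow like $2^m$. The estimate therefore guarantees convergence only when GMRES gains more than a factor of two per step. To our knowledge, it has remained open whether CMRH must converge at a rate independent of the dimension even for well-conditioned positive definite matrices.

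We show that it need not (Theorem 5), but that such failures are confined to a small set of shifts, whatever the matrix. Outside that set, which may depend on the step $m$, CMRH loses at most $O(\sqrt{m\log m})$ steps and a factor $\sqrt n\exp(O(\sqrt{m\log m}))$ against GMRES. A change in the small least squares problem gives the same guarantee for any given nonsingular system, with a constant depending on its condition number (Theorem 4). Thus a geometric rate of GMRES is inherited once $m$ is large and $m\gg\log n$. The order $\sqrt{m\log m}$ cannot be lowered (Theorem 6).

The upper bounds come from three theorems that hold for every Krylov basis. One of them supports the role that Saad assigned to $\|Q_m\|$. If $\|I-A\|\le\rho<1$ and stray Ritz values are reflected, the loss is bounded in terms of $\|Q_m\|$ and $\rho$ alone.

The closest earlier work is the comparison of CMRH with GMRES by Sadok and Szyld [15], the study of nonorthogonal bases by Simoncini and Szyld [16], and the construction of systems with prescribed quasi-residuals by Duintjer Tebbens and Meurant [2]. Sabaté Landman et al. [13] obtain nearly minimal residuals from a different method, which applies a random sketch to the long vectors. The iterates studied here have coefficients computed from the Hessenberg matrix alone.

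Several of our tools are old. Convergence in capacity comes from Padé approximation [9]. Bounding a product of pivots by a determinant goes back to Leja [7] and Wilkinson [17]. Moving zeros to decrease a norm is Fejér's device [4], and unwanted Ritz values are removed for another purpose in [6].

The notation and the algorithms are given in § 2. Arbitrary bases are treated in § 3 and partial pivoting in § 4. The last section contains the two lower bounds.

**2. Generalized Hessenberg processes and their iterates.**

**2.1. Notation.** Let $A$ be a real or complex matrix of order $n$, and let $K_j=\operatorname{span}[b,Ab,\dots,A^{j-1}b]$. The initial guess is zero and $\|\cdot\|$ is the Euclidean norm. We fix $m\ge1$, put $N=m+1$, and assume that $\dim K_{m+1}=N$. Otherwise the process has already terminated, with the exact solution if the system is nonsingular.

A generalized Hessenberg process produces vectors $v_0=b/\beta,v_1,\dots$ such that $V_j=[v_0,\dots,v_{j-1}]$ is a basis of $K_j$. Then
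$$AV_j=V_{j+1}\bar H_j,$$
where $\bar H_j$ is an unreduced $(j+1)\times j$ Hessenberg matrix. Its leading square part is $H_j$. We write $V=V_{m+1}$ and denote the singular values of $V$ by $\sigma_1\ge\dots\ge\sigma_N>0$. For $f=Vc$ we set $\|f\|_V=\|c\|$, so that $\|f\|\le\sigma_1\|f\|_V$.

The same basis serves all the systems $(A-zI)x=b$. The residuals of the vectors $x=V_my$ are
$$V\bigl(\beta e_1-(\bar H_m-z\bar I)y\bigr), \tag{2.1}$$
where $\bar I$ is the identity with a zero row appended. These are exactly the vectors $q(A)b$ with $\deg q\le m$ and $q(z)=1$. Three of them will be used.

* The *oblique projection* residual, when it exists, is the one proportional to $v_m$.
* The *quasi-minimal* residual $r_m(z)$ minimizes $\|\cdot\|_V$.
* The GMRES residual minimizes $\|\cdot\|$. Its norm is denoted by $\varepsilon_m(z)$.

The argument is omitted when $z=0$. Both $r_m(z)$ and $\varepsilon_m(z)$ are continuous in $z$, since $\bar H_m-z\bar I$ has full column rank. If $u_j=\varphi_j(A)b$ are the vectors obtained by orthonormalizing the $v_j$, the Cauchy–Schwarz inequality gives
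$$\varepsilon_m(z)^{-2}=\sum_{j=0}^m|\varphi_j(z)|^2. \tag{2.2}$$

Finally, let $c_0=1$ and
$$c_j=\frac{\|v_j\|}{\operatorname{dist}(v_j,K_j)}=\frac1{\sin\theta(v_j,K_j)}.$$
If $Q_j$ is any projector onto $K_j$ that annihilates $v_j$, then $c_j\le\|I-Q_j\|=\|Q_j\|$. Equality holds for the incomplete orthogonalization method [11, Proposition 10].

**2.2. The Hessenberg process with partial pivoting.**

ALGORITHM 1.

1. Let $i_0$ be the position of a component of $b$ of largest modulus. Set $\beta:=b(i_0)$ and $v_0:=b/\beta$.
2. For $j=0,\dots,m-1$ do:
   * $u:=Av_j$;
   * for $l=0,\dots,j$, set $h_{lj}:=u(i_l)$ and $u:=u-h_{lj}v_l$;
   * let $i_{j+1}$ be the position of a component of $u$ of largest modulus;
   * $h_{j+1,j}:=u(i_{j+1})$ and $v_{j+1}:=u/h_{j+1,j}$.

CMRH is the quasi-minimal residual method in this basis. All entries of $V$ have modulus at most one, and its rows $i_0,\dots,i_m$ form a unit lower triangular matrix $L$.

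By triangularity, $v_j$ is, up to a factor, the only nonzero vector of $K_{j+1}$ that vanishes at $i_0,\dots,i_{j-1}$. Hence the basis depends only on the spaces $K_j$ and the rule for breaking ties. In particular, it is unchanged by a shift of $A$.

Call a sequence of vectors *pivoted* if each vector has one entry equal to 1, its other entries have modulus less than 1, and all later vectors vanish at the position of that 1. The uniqueness just noted gives the following by induction.

LEMMA 1. *If $v_0,\dots,v_m$ is pivoted and $K_{j+1}=\operatorname{span}[v_0,\dots,v_j]$ for $0\le j\le m$, then Algorithm 1 produces these vectors.*

**2.3. Two modified iterates.** The next two algorithms apply to any basis, and both solve the unshifted system. The first quasi-minimizes $A^ir$ in place of $r$.

ALGORITHM 2. Choose $d$ with $0\le d\le m$.

1. For $i=0,\dots,d$, let $x^{(i)}=V_{m-i}y$, where $y$ minimizes
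$$\|A^i(b-AV_{m-i}y)\|_V=\|\bar H_m\cdots\bar H_{m-i+1}(\beta e_1-\bar H_{m-i}y)\|.$$
2. Return the $x^{(i)}$ whose residual $r^{(i)}=b-Ax^{(i)}$ is smallest.

Here $r^{(0)}=r_m$ and $x^{(m)}=0$. Step 2 takes $d+1$ vector norms and $O((d+1)nm)$ operations, against $O(nm^2)$ for Algorithm 1.

The second algorithm requires a bound $\|I-A\|\le\rho$ with $0<\rho<1$. Every matrix with positive definite Hermitian part satisfies such a bound after scaling.

ALGORITHM 3.

1. Compute the eigenvalues $\theta_1,\dots,\theta_m$ of $I-H_m$.
2. Replace each $\theta_j$ with $|\theta_j|>\rho$ by $\rho^2/\bar\theta_j$. Let $\tilde\pi$ be the monic polynomial with the resulting zeros.
3. Return the vector of $K_m$ whose residual is $\tilde r_m=\tilde\pi(I-A)b/\tilde\pi(1)$.

No further products with $A$ are needed, since $s(A)b=\beta V_ms(H_m)e_1$ when $\deg s<m$. If no eigenvalue is replaced, the result is the oblique projection iterate.

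**3. Convergence properties for an arbitrary basis.** For $0\le d\le m$ define
$$\kappa_d=\frac{\sigma_1}{\sigma_{N-d}},\qquad \mu_d=\frac{\sigma_1}{(\sigma_{N-d}\cdots\sigma_N)^{1/(d+1)}}.$$
Thus $\kappa_d\le\mu_d$, and $\kappa_d$ ignores the $d$ smallest singular values altogether. The standard estimate is $\|r_m\|\le\kappa_0\varepsilon_m$. It is the case $d=0$ of each of the next two theorems.

**3.1. The quasi-minimal residual.** A basis with only $d$ bad directions cannot be bad for $d+1$ separated shifts at once.

THEOREM 1. *Let $0\le d\le m$, and let $z_0,\dots,z_d$ be distinct complex numbers. Then for at least one $i$,*
$$\|r_m(z_i)\|\le(d+1)\,\kappa_d\,\varepsilon_{m-d}(z_i)\prod_{l\ne i}\frac{\|A-z_lI\|}{|z_i-z_l|}. \tag{3.1}$$

*Proof.* Let $g_i$ be the GMRES polynomial at step $m-d$ for the shift $z_i$, and put
$$q_i(t)=g_i(t)\prod_{l\ne i}\frac{t-z_l}{z_i-z_l},\qquad f_i=q_i(A)b.$$
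Since $q_i(z_l)=\delta_{il}$ and $\deg q_i\le m$, the $f_i$ span a subspace of $K_{m+1}$ of dimension $d+1$. This subspace meets the span of the first $N-d$ left singular vectors of $V$ in some vector $f=\sum a_lf_l\ne0$. For that vector, $\|f\|_V\le\|f\|/\sigma_{N-d}$.

Choose $i$ to maximize $|a_i|\,\|f_i\|$. Then $\|f/a_i\|\le(d+1)\|f_i\|$. The polynomial of $f/a_i$ equals 1 at $z_i$, so $f/a_i$ is a residual for that shift. Consequently
$$\|r_m(z_i)\|\le\sigma_1\|r_m(z_i)\|_V\le\sigma_1\|f/a_i\|_V\le(d+1)\kappa_d\|f_i\|.$$
The definition of $f_i$ now gives (3.1). □

We need two facts about the logarithmic capacity of a compact set $F$ [10, Chapter 5]. A monic polynomial of degree $d$ has maximum modulus at least $(\operatorname{cap}F)^d$ on $F$. If $F$ is real, its Lebesgue measure is at most $4\operatorname{cap}F$. The capacity of a Borel set is the supremum of the capacities of its compact subsets.

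COROLLARY 1. *Let $\eta>0$. The inequality*
$$\|r_m(z)\|\le(d+1)\,\kappa_d\,(2/\eta)^d\,\varepsilon_{m-d}(z) \tag{3.2}$$
*holds for all $|z|\le\|A\|$ outside a set of capacity at most $\eta\|A\|$.*

*Proof.* Otherwise (3.2) fails throughout a compact subset $F$ of the disk with $\operatorname{cap}F>\eta\|A\|$. Choose $z_0,\dots,z_d\in F$ to maximize $\prod_{i<l}|z_i-z_l|$. For every $i$,
$$\prod_{l\ne i}|z_i-z_l|=\max_{z\in F}\prod_{l\ne i}|z-z_l|\ge(\eta\|A\|)^d.$$
Since $\|A-z_lI\|\le2\|A\|$, Theorem 1 gives (3.2) at one of the $z_i$, a contradiction. □

**3.2. The unshifted system.** Algorithm 2 corresponds to letting the $d+1$ shifts coalesce at the origin.

THEOREM 2. *Let $A$ be nonsingular, with $\kappa(A)=\|A\|\,\|A^{-1}\|$, and let $0\le d\le m$. Then*
$$\min_{0\le i\le d}\|r^{(i)}\|\le\mu_d\,\kappa(A)^{d/2}\,\varepsilon_{m-d}.$$

*Proof.* Let $s_i$ and $t_i$ be the distances from $A^ib$ to $\operatorname{span}[A^{i+1}b,\dots,A^mb]$ in the norms $\|\cdot\|_V$ and $\|\cdot\|$ respectively. Then $s_i=\|A^ir^{(i)}\|_V$, and for $i\le d$,
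$$\|r^{(i)}\|\le\|A^{-1}\|^i\sigma_1s_i,\qquad t_i\le\|A\|^i\varepsilon_{m-i}\le\|A\|^i\varepsilon_{m-d}. \tag{3.3}$$

Let $X=(b,\dots,A^mb)$ and $Y=(A^{d+1}b,\dots,A^mb)$. Denote by $\operatorname{vol}$ and $\operatorname{vol}_V$ the square roots of Gram determinants in the two norms. Orthogonalizing $X$ from right to left gives
$$\operatorname{vol}X=t_0\cdots t_d\operatorname{vol}Y,\qquad \operatorname{vol}_VX=s_0\cdots s_d\operatorname{vol}_VY.$$
On the other hand,
$$\operatorname{vol}X=\sigma_1\cdots\sigma_N\operatorname{vol}_VX,\qquad \operatorname{vol}Y\le\sigma_1\cdots\sigma_{N-d-1}\operatorname{vol}_VY.$$
Hence $s_0\cdots s_d\le t_0\cdots t_d/(\sigma_{N-d}\cdots\sigma_N)$. With (3.3), this yields
$$\prod_{i=0}^d\|r^{(i)}\|\le\kappa(A)^{d(d+1)/2}(\mu_d\,\varepsilon_{m-d})^{d+1}.$$
The smallest factor on the left is at most the geometric mean. □

For Algorithm 3 the singular values disappear from the bound. Only the angle at the current step remains, and there is no delay.

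THEOREM 3. *Let $\|I-A\|\le\rho<1$ and $h=(1+\sqrt\rho)/(1-\sqrt\rho)$. Then*
$$\|\tilde r_m\|\le\left(\frac{c_m}{\sqrt{1-\rho}}\right)^{h}\varepsilon_m.$$

*Proof.* Put $B=I-A$, and let $\pi$ be the characteristic polynomial of $I-H_m$, so that $\pi(B)b$ is a multiple of $v_m$. Let $\chi$ be the monic polynomial of degree $m$ with $\chi(B)b\perp K_m$, and let $t=\|\chi(B)b\|$. Then $\|\pi(B)b\|=c_mt$. The zeros of $\chi$ are the eigenvalues of the orthogonal compression of $B$ to $K_m$, so they lie in $|\zeta|\le\rho$.

For $|\theta|>\rho$ and any vector $f$,
$$\rho^2\|(B-\theta I)f\|^2-\|(\bar\theta B-\rho^2I)f\|^2=(|\theta|^2-\rho^2)(\rho^2\|f\|^2-\|Bf\|^2)\ge0.$$
Thus no replacement in Algorithm 3 increases the norm, and $\|\tilde\pi(B)b\|\le c_mt$.

Let $g_j(\zeta)=\varepsilon_j(1-\zeta)$, which is the minimum of $\|q(B)b\|$ over $\deg q\le j$, $q(\zeta)=1$. Multiplying the minimizing vector at step $m-1$ by $B/\zeta$ shows that $g_m(\zeta)\le(\rho/|\zeta|)g_{m-1}(\zeta)$. For $|\zeta|\ge\sqrt\rho$, formula (2.2) therefore gives
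$$\frac{|\chi(\zeta)|^2}{t^2}=g_m(\zeta)^{-2}-g_{m-1}(\zeta)^{-2}\ge(1-\rho)\,g_m(\zeta)^{-2}. \tag{3.4}$$
The definition of $g_m$ also gives $|\tilde\pi(\zeta)|\le c_mt/g_m(\zeta)$. So $|\tilde\pi/\chi|\le M:=c_m/\sqrt{1-\rho}$ for $|\zeta|\ge\sqrt\rho$.

Both polynomials are monic of degree $m$ and have no zeros in this region. Hence $u=\log(M|\chi/\tilde\pi|)$ is nonnegative and harmonic there, including at infinity, where it equals $\log M$. Harnack's inequality in the variable $\sqrt\rho/\zeta$ gives $u(1)\le h\log M$. Using (3.4) at $\zeta=1$, we obtain
$$\|\tilde r_m\|\le\frac{c_mt}{|\tilde\pi(1)|}\le M\frac{|\chi(1)|}{|\tilde\pi(1)|}\,\varepsilon_m=e^{u(1)}\varepsilon_m\le M^h\varepsilon_m.\qquad\square$$

**3.3. Estimates of the constants.** Suppose that a matrix with $N$ columns has singular values $s_1\ge\dots\ge s_N$ and squared Frobenius norm at most $aN$. For $1\le k<N$, the inequality of the arithmetic and geometric means gives
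$$s_1\cdots s_{N-k}\le\Bigl(\frac{aN}{N-k}\Bigr)^{(N-k)/2}\le a^{(N-k)/2}e^{k/2}. \tag{3.5}$$
The outer inequality also holds for $k=N$.

PROPOSITION 1. *Suppose that $\|v_j\|=1$ for all $j$.*

(i) *We have $\kappa_d\le\mu_d\le\sqrt{eN}\,(c_1\cdots c_m)^{1/(d+1)}$.*

(ii) *Let $w_0,\dots,w_m$ be unit vectors with $(v_i,w_j)=0$ for $i\ne j$. If $|(v_j,w_j)|\ge\gamma>0$ for all but $d$ indices $j$, then $\kappa_d\le N/\gamma$.*

*Proof.* We have $\sigma_1\le\sqrt N$ and $\sigma_1\cdots\sigma_N=1/(c_1\cdots c_m)$. So (i) follows from (3.5) with $a=1$ and $k=d+1$. For (ii), let $W=[w_0,\dots,w_m]$. Then $W^HV$ is diagonal, and $\gamma\le\sigma_{N-d}(W^HV)\le\sqrt N\,\sigma_{N-d}$. □

Part (ii) applies to the Lanczos algorithm. The severity of its $d$ worst near-breakdowns does not enter the bound (3.2).

**4. Convergence of the Hessenberg method.** Partial pivoting permits exponentially small singular values, but it does not permit many of them.

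LEMMA 2. *For the basis of Algorithm 1 and $0\le d\le m$,*
$$\kappa_d\le\mu_d\le\sqrt{en}\;N^{N/(2d+2)},\qquad c_0c_1\cdots c_m\le n^{N/2}.$$

*Proof.* Since $L$ consists of rows of $V$, we have $\sigma_j\ge\sigma_j(L)$ for all $j$. Also $\det L=1$ and $\|L\|_F^2\le N^2$. By (3.5) with $a=N$ and $k=d+1$, the geometric mean of the $k$ smallest singular values of $L$ is at least $e^{-1/2}N^{-(N-k)/(2k)}$. Together with $\sigma_1\le\sqrt{nN}$, this proves the first assertion. The second follows from $\prod c_j=\prod\|v_j\|/\prod\sigma_j$, because $\|v_j\|\le\sqrt n$ and $\prod\sigma_j\ge1$. □

We can now state the main result, which makes no assumption on the growth factor or on the conditioning of the basis.

THEOREM 4. *Let the basis be generated by Algorithm 1. For $\lambda\ge1$ put*
$$d=\Bigl\lfloor\sqrt{N\log N/(2\lambda)}\Bigr\rfloor,\qquad \Gamma=N\sqrt{en}\,\exp\sqrt{2\lambda N\log N}.$$

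(i) *For every $A$ and $b$, the CMRH residual satisfies*
$$\|r_m(z)\|\le\Gamma\,\varepsilon_{m-d}(z)$$
*for all $|z|\le\|A\|$ outside a set of capacity at most $2e^{-\lambda}\|A\|$.*

(ii) *If $A$ is nonsingular and $\kappa(A)\le e^{2\lambda}$, the residual of Algorithm 2 has norm at most $\Gamma\,\varepsilon_{m-d}$.*

(iii) *If $\|I-A\|\le\rho<1$ and $h$ is as in Theorem 3, then*
$$\|\tilde r_j\|\le\bigl(n/\sqrt{1-\rho}\bigr)^h\,\varepsilon_j$$
*for at least half of the indices $j=0,\dots,m$, where $\tilde r_0=b$.*

*Proof.* We have $d\le m$, and the choice of $d$ gives
$$\lambda d+\frac{N\log N}{2(d+1)}\le\sqrt{2\lambda N\log N}.$$
Hence $(d+1)\mu_de^{\lambda d}\le\Gamma$ by Lemma 2. Part (i) follows from Corollary 1 with $\eta=2e^{-\lambda}$, and (ii) follows from Theorem 2. Since every $c_j\ge1$, Lemma 2 shows that at most $N/2$ of them exceed $n$. Theorem 3 then gives (iii). □

The constants depend only logarithmically on the size of the exceptional set. The shift can therefore be made as small as the tolerance, and unmodified CMRH then solves the original system.

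COROLLARY 2. *Suppose that $A\ne0$ and $\operatorname{Re}(Ax,x)\ge\nu\|A\|\,\|x\|^2$ for all $x$, where $\nu>0$. Let $\tau,\alpha\in(0,1)$ and $\lambda=\log(16/(\alpha\nu\tau))$. Draw $z$ uniformly from the real interval $|z|\le\nu\tau\|A\|/4$, and apply CMRH to $(A-zI)x=b$. With probability at least $1-\alpha$, it produces an $x$ with $\|b-Ax\|\le\tau\|b\|$ within*
$$C_\nu(\log n+\lambda\log\lambda)$$
*steps, where $C_\nu$ depends only on $\nu$.*

*Proof.* The real exceptional shifts in Theorem 4(i) have measure at most $8e^{-\lambda}\|A\|$, and thus probability at most $\alpha$.

The matrix $A-zI$ has norm at most $\frac54\|A\|$, and its Hermitian part is at least $\frac34\nu\|A\|I$. The minimal residual estimate of [3] gives
$$\varepsilon_j(z)\le(1-9\nu^2/25)^{j/2}\|b\|\le e^{-\nu^2j/6}\|b\|.$$
If $m\ge C(\log n+\lambda\log\lambda)$, then $d/m$, $(\log\Gamma)/m$ and $\log(2/\tau)/m$ tend to zero as $C\to\infty$, uniformly in $n$, $\alpha$ and $\tau$. For a suitable $C_\nu$ and nonexceptional $z$, we therefore have $\|r_m(z)\|\le\tau\|b\|/2$. If the process terminates earlier, the shifted residual is zero.

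In either case $\|x\|\le2\|b\|/(\nu\|A\|)$, and so $\|b-Ax\|\le\tau\|b\|/2+|z|\,\|x\|\le\tau\|b\|$. □

Lemma 2 relies on elimination against all previous vectors. The theorems of § 3 apply to the truncated process of [11] as well, but we have no a priori bound for its constants.

**5. Two examples.** Let $Z$ be the matrix of order $n$ with ones on the first subdiagonal and zeros elsewhere. Both examples start from a real pivoted sequence $v_0,v_1,\dots$. We orthonormalize it, with any choice of signs, and complete the result to an orthogonal matrix $U=[u_0,u_1,\dots]$. We then take $b=u_0$ and $A=UTU^T$, with $T$ unreduced upper Hessenberg. By Lemma 1, Algorithm 1 reproduces the $v_j$, and no ties occur.

**5.1. Stagnation on a positive definite system.** The first example shows that the shift cannot be omitted from Theorem 4(i) or from Corollary 2.

THEOREM 5. *For every $n\ge320$ there are a real symmetric positive definite matrix $A$ of order $n$ with $\kappa(A)\le1521$, and a unit vector $b$, such that GMRES and CMRH satisfy*
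$$\varepsilon_m\le0.95^m\quad\text{and}\quad\|r_m\|\ge10^{-4}\qquad\text{for }1\le m\le n/16.$$
*The same inequalities hold for a real matrix with $\|I-A\|=0.95$.*

The residuals will be the vectors on which a linear functional $\psi$ equals 1. We need $\psi$ to grow geometrically on the $u_j$ while remaining square summable on the $v_j$. Columns like those in Wilkinson's growth example [17] store an exponentially large factor. A bidiagonal chain then releases it gradually, while the next factor is being stored.

Put $\omega=20/19$. A *block of size $s$* uses $3s+1$ coordinate vectors, called $e_1,\dots,e_{s+1},a_1,\dots,a_{2s}$. With $a_0=e_{s+1}$, it consists of the vectors
$$f_t=e_t-\tfrac34(e_{t+1}+\dots+e_{s+1})\quad(1\le t\le s),\qquad g_i=a_{i-1}-\theta_ia_i\quad(1\le i\le2s).$$
Apply the Gram–Schmidt process to $f_1,\dots,f_s,g_1,\dots,g_{2s}$, in this order. Write the resulting orthogonal vectors as $\phi_t\hat f_t$ and $\gamma_i\hat g_i$, where $\hat f_t$ and $\hat g_i$ have norm one and $\phi_t,\gamma_i>0$. The vector $e_t-e_{t+1}$ is orthogonal to $f_1,\dots,f_{t-1}$ and has inner product $7/4$ with $f_t$. Hence
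$$\phi_t\ge7/(4\sqrt2)>1.2. \tag{5.1}$$

LEMMA 3. *Let $\eta>0$, and let $p_1,\dots,p_{2s}$ satisfy $p_1\ge\omega^2\eta$, $p_{i+1}=\omega^2p_i$ and*
$$p_1^2+\dots+p_{2s}^2\le\tfrac{9}{196}\,\eta^2\,(7/4)^{2s}. \tag{5.2}$$
*Then there are $\theta_i\in(0,\omega^{-2}]$ with the following properties. The functional $\psi$ that equals $\eta$ on $g_1$ and vanishes on the other vectors of the block satisfies $|\psi(\hat g_i)|=p_i$. Moreover, $\gamma_i<1.2\,\omega^{-2}$.*

*Proof.* The vector $w=e_{s+1}+\frac34\sum_{t\le s}(7/4)^{s-t}e_t$ is orthogonal to all the $f_t$. Its norm $R$ is at least $\frac37(7/4)^s$. Put
$$S_i=p_1^2+\dots+p_i^2,\qquad \xi_i=1-S_i/(\eta R)^2.$$
By (5.2), $1=\xi_0>\xi_1>\dots>\xi_{2s}\ge3/4$. Define
$$\delta_0=1,\qquad \delta_i=\frac{p_i}{\eta\sqrt{\xi_i\xi_{i-1}}},\qquad \theta_i=\frac{\delta_{i-1}}{\delta_i}.$$
Then $\theta_i\le\omega^{-2}$. Since $\delta_i^2=S_i/(\eta^2\xi_i)-S_{i-1}/(\eta^2\xi_{i-1})$, we have
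$$D_i:=\delta_1^2+\dots+\delta_i^2=S_i/(\eta^2\xi_i)\le R^2/3.$$

Let $X_i=\operatorname{span}[f_1,\dots,f_s,g_1,\dots,g_i]$. Within the first $s+1+i$ coordinates of the block, $X_i$ is the hyperplane orthogonal to $w+\sum_{l=1}^i\delta_la_l$. On $X_i$, the functional $\psi$ is the inner product with $-\eta\sum_{l=1}^i\delta_la_l$. Its squared norm on $X_i$ is therefore
$$\eta^2\Bigl(D_i-\frac{D_i^2}{R^2+D_i}\Bigr)=S_i.$$
Taking differences gives $\psi(\hat g_i)^2=p_i^2$. Finally,
$$\gamma_i^2=\theta_i^2+\operatorname{dist}(a_{i-1},X_{i-1})^2=\theta_i^2\Bigl(1+\frac{\delta_i^2}{R^2+D_{i-1}}\Bigr)\le\tfrac43\,\omega^{-4}.\qquad\square$$

*Proof of Theorem 5.* Take blocks $k=0,1,\dots$ on disjoint sets of coordinates, with sizes $s_k=20\cdot2^k$ and with $\eta_k=2^{-k}$. A superscript will indicate the block.

Let $v_0,\dots,v_{19}$ be $f^0_1,\dots,f^0_{20}$. Stage $k$ of the construction fills the positions $4s_k-60,\dots,8s_k-61$ with $2s_k$ consecutive pairs. The $i$th pair, in positions $j$ and $j+1$, is
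$$v_j=g_i^k+\frac{\omega\gamma_i^k}{\phi_i^{k+1}}\,f_i^{k+1},\qquad v_{j+1}=f_i^{k+1}. \tag{5.3}$$
The $g_i^k$ are those of Lemma 3 for $p_i=\omega^j\sqrt{1+\omega^2}$.

The conditions $p_1\ge\omega^2\eta_k$ and $p_{i+1}=\omega^2p_i$ are clear. Also $\sum p_i^2\le\sum_{j<8s_k}\omega^{2j}<10\,\omega^{16s_k}$. So (5.2) holds as soon as
$$\bigl(7/(4\omega^8)\bigr)^{2s_k}\ge218\cdot4^k.$$
This is true for all $k\ge0$, because $(7/(4\omega^8))^{40}>300$.

By (5.1) and Lemma 3, the coefficient in (5.3) is less than 1. The sequence is therefore pivoted: the pivot of $v_j$ is at $a_{i-1}^k$, and that of $v_{j+1}$ is at $e_i^{k+1}$.

Different blocks are orthogonal. After removal of their components along the earlier vectors, $v_j$ and $v_{j+1}$ are thus multiples of $\hat g_i^k+\omega\hat f_i^{k+1}$ and $\hat f_i^{k+1}$. Hence
$$u_j=\pm\frac{\hat g_i^k+\omega\hat f_i^{k+1}}{\sqrt{1+\omega^2}},\qquad u_{j+1}=\pm\frac{\omega\hat g_i^k-\hat f_i^{k+1}}{\sqrt{1+\omega^2}}.$$
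Let $\psi_k$ be the functional of Lemma 3 for block $k$, extended by zero to the other blocks, and set
$$\psi_*=\sum_{j<20}\omega^j(\,\cdot\,,u_j),\qquad \psi=\psi_*+\sum_k\psi_k.$$
The formulas above give $|\psi(u_j)|=\omega^j$ for all $j$. Choose the signs so that $\psi(u_j)=\omega^j$.

Now let $y_j=\psi(v_j)$. The functional $\psi_*$ has squared norm less than 63 and involves only the coordinates $e_1^0,\dots,e_{21}^0$. The squares of the entries of all the $v_j$ in these coordinates sum to $21+\frac9{16}\cdot210<140$. Each $\psi_k$ is nonzero on just one $v_j$, where it equals $2^{-k}$. Therefore
$$\Bigl(\sum_jy_j^2\Bigr)^{1/2}\le\sqrt{63\cdot140}+\sqrt{4/3}<100,\qquad |y_0|=\|v_0\|\ge1. \tag{5.4}$$

Let $M=\lfloor n/16\rfloor\ge20$. If $v_M$ belongs to stage $k$, then $M\ge s_k$, and blocks $0,\dots,k+1$ use at most $16s_k\le n$ coordinates. So $v_0,\dots,v_M$ lie in $\mathbb R^n$, and we may complete $u_0,\dots,u_M$ to an orthogonal matrix $U$. Take
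$$T=T_0:=I-0.95Z\qquad\text{or}\qquad T=T_0T_0^T.$$
Both are unreduced Hessenberg matrices. The second is positive definite, with condition number at most $(1.95/0.05)^2=1521$.

The row vector $(1,\omega,\omega^2,\dots)$ annihilates the first $n-1$ columns of either matrix. Thus for $m\le M$ the residuals are exactly the vectors $r\in K_{m+1}$ with $\psi(r)=1$. One of them is $\omega^{-m}u_m$, so $\varepsilon_m\le0.95^m$. The quasi-minimal one is
$$r_m=\sum_{j\le m}y_jv_j\Big/\sum_{j\le m}y_j^2.$$
Its entry at the first pivot is $y_0/\sum_{j\le m}y_j^2$, which has modulus at least $10^{-4}$ by (5.4). □

The oblique projection iterate fails on the same systems. It either does not exist or has residual $v_m/y_m$, of norm at least $10^{-2}$.

**5.2. Sharpness of the order $\sqrt{m\log m}$.** The second example produces a delay on a whole disk of shifts.

THEOREM 6. *There is a constant $c>0$ with the following property. For infinitely many $m$ and every $n>m$, there are a real system of order $n$ with $\|I-A\|=\frac12$ and an integer $k$ with $c\sqrt{m\log m}\le k\le m$ such that the CMRH residual satisfies*
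$$\|r_m(z)\|\ge\tfrac12\,\varepsilon_{m-k}(z)\ge\tfrac12\,(3/2)^{k-d}\,\varepsilon_{m-d}(z) \tag{5.5}$$
*for all $|z|\le\frac14$ and $0\le d\le k$. For $z=0$, the same lower bound holds for every residual $r^{(i)}$, $0\le i\le m$, of Algorithm 2.*

Taking $n=m+1$ and any fixed $\lambda\ge3$, we see that $d$ and $\log\Gamma$ cannot both be made $o(\sqrt{m\log m})$ in Theorem 4(i) or (ii).

*Proof.* Let $k\ge16$ be a power of two. Let $W$ be a Hadamard matrix of order $k$, so that its entries are $\pm1$ and $W^TW=kI$. Put $G=\sqrt k/2\ge2$, let $s$ be the least integer with $G^s\ge12^k$, and set $m+1=(s+1)k$. Then $m=O(k^2/\log k)$, which gives $k\ge c\sqrt{m\log m}$.

Divide the first $m+1$ columns of the identity into groups $E_0,\dots,E_s$ of $k$ columns each, and put
$$F=\bigl[E_0-\tfrac12E_1W,\ \dots,\ E_{s-1}-\tfrac12E_sW\bigr],\qquad V=[F,E_s].$$
The columns of $V$ form a pivoted sequence. Take $T=I-\frac12Z$. The range of $F$ is $K_{m-k+1}$.

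Since $W/2$ is $G$ times an orthogonal matrix, the triangle inequality gives $\|Fy\|\ge(G-1)\|y\|\ge\|y\|$. Modulo the range of $F$, we also have $E_s\equiv E_0(W/2)^{-s}$. Writing $\hat f_j=(f,u_j)$ in this proof, we obtain
$$\|f\|_V\le\|f\|\qquad\text{for }f\in K_{m-k+1}, \tag{5.6}$$
$$\Bigl(\sum_{j>m-k}|\hat f_j|^2\Bigr)^{1/2}\le12^{-k}\|f\|_V\qquad\text{for }f\in K_{m+1}. \tag{5.7}$$

Let $\zeta=2(1-z)$, so that $\frac32\le|\zeta|\le\frac52$. Since $u_j=2^j(I-A)^jb$, a vector $r\in K_{m+1}$ is a residual for the shift $z$ exactly when $\sum_j\hat r_j\zeta^j=1$. By (2.2), $\varepsilon_l(z)^{-2}=\sum_{j\le l}|\zeta|^{2j}$, which gives the second inequality of (5.5). By the Cauchy–Schwarz inequality, a residual $r$ satisfies $\|r\|\ge\frac12\varepsilon_{m-k}(z)$ whenever
$$\sum_{j>m-k}|\hat r_j|\,|\zeta|^j\le\tfrac12. \tag{5.8}$$

For $r=r_m(z)$, comparison with the GMRES residual at step $m-k$ and (5.6) give $\|r\|_V\le|\zeta|^{k-m}$. By (5.7), the sum in (5.8) is at most $\sqrt k\,(5/24)^k<\frac12$.

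Now let $z=0$ and $r=r^{(i)}$. If $i\ge k$, then $\|r\|\ge\varepsilon_{m-i}\ge\varepsilon_{m-k}$. Suppose that $i<k$, and note that $m\ge2k-1$. Comparison with the residual $2^{-l}u_l$, where $l=m-k-i$, gives by (5.6)
$$\|A^ir\|_V\le(3/2)^i2^{-l}\le3^{k-1}2^{k-m}.$$
Define $[f]=\sum_{j=m-k+1}^m4^{j-m}|\hat f_j|$. For $f\in K_m$ we have $\hat f_m=0$, and the coordinates of $Af$ are $\hat f_j-\frac12\hat f_{j-1}$. Hence $[Af]\ge2[f]-[f]=[f]$. Since $r\in K_{m+1-i}$, this inequality can be applied $i$ times. With (5.7) it yields
$$[r]\le[A^ir]\le2\cdot12^{-k}\cdot3^{k-1}2^{k-m}.$$
The sum in (5.8) is at most $2^{m+k-1}[r]\le\frac13$, and the proof is complete. □
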